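# Feature Learning Consistency for Sublinearly Structured Deep Neural Networks: A Short Proof and a Repair

Claude

*Autonomous unpublished manuscript*

## Abstract

The success of deep neural networks (DNNs) is often attributed to the features they learn, so it matters whether those features are statistically consistent. Kim, Sun and Liang (2026) give a consistency theorem for DNNs whose number of neurons grows sublinearly with the sample size. We prove that theorem, with its hypotheses and conclusions unchanged, in about one page. The proof shows that the theorem holds *vacuously*: its small-noise and contraction assumptions exclude each other.

We therefore also give direct proofs that do not use this conflict. For the maximum likelihood estimator, we replace contraction by a moment condition on the inputs and obtain all the original conclusions, under hypotheses that over-parameterized networks can meet. A counterexample shows that some replacement is necessary. For the iterative estimator, the direct result remains conditional on hypotheses that the original argument also uses.

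## 1 Introduction

A trained DNN stores in its weights the directions that it has found useful. Following Radhakrishnan et al. (2024), the eigenvectors of $W_l^\top W_l$, where $W_l$ is the weight matrix of layer $l$, are called neural features. When do the estimated features converge to their population counterparts?

Kim, Sun and Liang (2026), hereafter KSL, study this question for networks with $h\ge1$ hidden layers whose widths satisfy

$$d_0\prec n,\qquad d_{h+1}\prec n,\qquad \sum_{l=1}^h d_l\prec n. \tag{1}$$

Here $n$ is the sample size and $a_n\prec b_n$ means $a_n/b_n\to0$. Their Theorem 1 covers the maximum likelihood estimator and the output of the imputation-regularized optimization (IRO) algorithm. Its proof passes through Taylor expansions, covariance bounds for each type of activation, regression estimates, a random matrix bound, and a transfer between two likelihoods.

Our proof needs only one directional derivative of the IRO update map. When the hidden noise is small, the response carries almost no information about it. A shift of the first-layer weights is then copied into the imputed data and returned almost intact by the next regression. Hence the map cannot contract at a fixed rate, and no sequence of models satisfies all the hypotheses.

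This proves the theorem as stated (Theorem 1), but it certifies no actual network. Theorem 2 supplies the direct results.

**Related Works.** Dempster et al. (1977) expressed the Jacobian of the EM map as a ratio of conditional to unconditional covariances, and Lemma 2 rests on their idea. The closest precedent for its conclusion is Petersen et al. (2005), on slow convergence of EM in low-noise linear models. The IRO algorithm is due to Liang et al. (2018), whose preprint notes that their theory requires the imputation distribution to be unchanged with $n$. The stochastic network used here is that of Liang et al. (2022).

Another line of work bounds the complexity of norm-constrained networks. In Theorem 2(ii) we use the layer peeling of Neyshabur et al. (2015) and the covering of Lipschitz functions found in Golowich et al. (2018). Vardi et al. (2022), Magen and Shamir (2023) and Shamir (2026) give quantitative bounds for general activations. We need only a qualitative version, which we prove.

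## 2 The DNN and the StoNet

The stochastic neural network (StoNet) is defined by $H_0=X$ and

$$
\begin{aligned}
Y_l&=b_l+W_lH_{l-1}+e_l,\qquad H_l=\Psi(Y_l),\qquad l=1,\dots,h,\\
Y&=F_\theta+\sigma\varepsilon,\qquad F_\theta=b_{h+1}+W_{h+1}H_h .
\end{aligned}
$$

The variables $X$, $e_l\sim N(0,\sigma_l^2I)$ and $\varepsilon\sim N(0,I)$ are independent, and $\sigma=\sigma_{h+1}$. Setting every $e_l$ to zero gives the DNN, whose regression function is written $f_\theta(X)$.

Put $\bar W_l=(b_l,W_l)$ and $\theta=(\bar W_1,\dots,\bar W_{h+1})$. Unmarked norms are Euclidean for vectors and operator norms for matrices. Define

$$\|\theta\|_{d_{\rm op}}^2=\sum_l\|\bar W_l\|^2,\qquad d_{\rm op}(\theta,\theta')=\|\theta-\theta'\|_{d_{\rm op}}.$$

The data are $n$ independent observations from the StoNet at some $\theta^\circ\in\Theta$. Let $Q^*(\theta)=\mathbb E\log\pi_{\rm DNN}(Y\mid X,\theta)$, and let $Q_n$ be its sample version. Their maximizers over $\Theta$ are denoted by $\theta^*$ and $\hat\theta_{\rm DNN}$. KSL take $\theta^\circ=\theta^*$, which we allow but do not need. Our assumptions are theirs, with their numbering.

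**Assumption 1.**
(i) $\Theta$ is a compact subset of the centered Euclidean ball of radius $r$.
(ii) The complete-data log-likelihood is square integrable at each $\theta\in\Theta$.
(iii) $\Psi$ is $c$-Lipschitz.
(iv) Depth and widths may grow with $n$.
(v) $\sigma$ is constant and, uniformly in $k\le h$, we have $d_{h+1}\big(\prod_{i=k+1}^hd_i^2\big)d_k\sigma_k^2\prec1/h$ and $d_k\sigma_k\to0$.

The purpose of (v) is to make the StoNet close to the DNN. We use this in the following form.

**Lemma 1.** *Under Assumption 1, there is a sequence $\omega_n\to0$ such that $\mathbb E\|F_\theta-f_\theta(X)\|^2\le\omega_n^2$ for all $\theta\in\Theta$. Moreover, the data satisfy*

$$Y=f_{\theta^*}(X)+\zeta+\sigma\varepsilon,\qquad \mathbb E\|\zeta\|^2\le\omega_n^2, \tag{2}$$

*with $\varepsilon$ independent of $(X,\zeta)$.*

All proofs are in the Appendix.

## 3 Consistency of Learned Features in Sublinear DNNs

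### 3.1 The IRO Algorithm

At step $t$, the algorithm imputes $Y_{\rm mis}=(Y_1,\dots,Y_h)$ from its conditional law given $(X,Y)$ under $\hat\theta^{(t-1)}$. It then obtains $\hat\theta^{(t)}$ by least squares in each layer. The population version of this step is

$$M(\theta)=\arg\max_{\theta'}\mathbb E_\theta\log\pi(Y,Y_{\rm mis}\mid X,\theta'),$$

where $(X,Y)$ has the law of the data and $Y_{\rm mis}$ is imputed under $\theta$. As in KSL, these are ordinary regressions, so they satisfy the normal equations. Restricting $\theta'$ to $\Theta$ does not affect our argument if $\theta^*$ is an interior point.

### 3.2 The Consistency Theorem

**Assumption 2.** The widths satisfy (1), $X\in[0,1]^{d_0}$, and $\operatorname{Cov}(X)\succeq\kappa I$ for a constant $\kappa>0$.

**Assumption 3.** The following bounds hold uniformly over neurons and iterations. For tanh and sigmoid, the preactivations have bounded second moments. For ReLU, each preactivation in layer $l$ is at least $s\sigma_l$ with probability at least $\pi_0$, for constants $s\in\mathbb R$ and $\pi_0>0$.

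**Assumption 4.** $Q^*$ is continuous, and $\theta^*$ is its unique maximizer up to loss-invariant transformations. For every $\eta>0$ there is $\delta_\eta>0$ such that $Q^*(\theta^*)-Q^*(\theta)\ge\delta_\eta$ whenever $\theta\in\Theta$ and $d_{\rm op}(\theta,\theta^*)\ge\eta$.

**Assumption 5.** For some representative $\theta^*$, we have $M(\theta^*)=\theta^*$, and $M$ is differentiable on a neighborhood $U$ of $\theta^*$. There is a constant $\lambda^*<1$ such that

$$\rho(\theta):=\sup_{\|\Delta\|_{d_{\rm op}}=1}\|DM(\theta)[\Delta]\|_{d_{\rm op}}\le\lambda^*,\qquad\theta\in U.$$

**Assumption 6.** The decreasingly ordered eigenvalues of $A_l^*=W_l^{*\top}W_l^*$ satisfy $\lambda_{r_l}(A_l^*)-\lambda_{r_l+1}(A_l^*)\ge\delta_l>0$ in each layer. An eigenvalue beyond the dimension is read as zero.

All constants, including $r$, $\lambda^*$ and the gaps, are independent of $n$. This is how KSL use them: they deduce $\|W_l^*\|=O(1)$ from compactness, and they absorb $1/(1-\lambda^*)$ into an $O_p$ term in proving their Lemma 6. Estimators are compared with $\theta^*$ after alignment by loss-invariant transformations.

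Write $\hat A_l=\hat W_l^\top\hat W_l$. We call $\hat\theta$ *feature-learning consistent* if, in each layer, the following quantities tend to zero in probability:

- $\max_j|\lambda_j(\hat A_l)-\lambda_j(A_l^*)|$;
- the operator-norm distance between the projections onto the top $r_l$ eigenvectors of $\hat A_l$ and of $A_l^*$;
- $\min_\pm\|\hat v_{l,k}\pm v_{l,k}^*\|$ for the $k$th unit eigenvectors, whenever $\lambda_k(A_l^*)$ is separated from its neighbors.

**Theorem 1** (Theorem 1 of KSL). *Suppose Assumptions 1–6 hold, and let $n,t\to\infty$.*

*(i) The IRO estimator $\hat\theta^{(t)}$ is feature-learning consistent.*

*(ii) So is $\hat\theta_{\rm DNN}$, and $d_{\rm op}(\hat\theta^{(t)},\hat\theta_{\rm DNN})\to0$ in probability.*

The theorem follows at once from the next lemma.

**Lemma 2.** *Suppose Assumptions 1 and 2 hold and $M$ is differentiable at a maximizer $\theta^*$ of $Q^*$. Then $\liminf_{n\to\infty}\rho(\theta^*)\ge1$.*

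### 3.3 Consistency without Uniform Contraction

We now turn to direct arguments. They need only establish convergence in $d_{\rm op}$, by a classical perturbation bound that KSL also use.

**Lemma 3.** *Under Assumptions 1(i) and 6, any estimator with $d_{\rm op}(\hat\theta,\theta^*)\to0$ in probability is feature-learning consistent.*

The argument of KSL relies on three conditions that are not listed in their theorem.

- **(C1)** For each $t$ and $l$, conditionally on the imputed covariates of layer $l$, the rows of the $l$th block of $\hat\theta^{(t)}-M(\hat\theta^{(t-1)})$ are independent and centered. Their inner products with any unit vector have $\psi_2$-norm at most $C\tau_l$, where $\tau_l=\sigma_l/(\sigma_{l-1}\sqrt n)$ and $\sigma_0^2=\kappa$.
- **(C2)** We have $\hat\theta^{(0)}\in\Theta$. With probability tending to one, the iterates up to time $t=t_n$ lie in a convex set $U_0\subset U$ containing $\theta^*$.
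- **(C3)** $\sup_\Theta|Q_n-Q^*|\to0$ in probability.

Condition (C1) is the hypothesis of their Lemma 5. Condition (C2) is used in proving their Lemma 6, which also assumes that

$$a_n^2:=\sum_{l=1}^{h+1}(d_l+d_{l-1}+1)\tau_l^2\to0.$$

Condition (C3) is asserted there as a consequence of Assumption 1, but Example 2 shows that it can fail. We offer an alternative that involves only the inputs. Let $\mu=\mathbb EX$, let $P_n$ denote the sample average, and put $S_n=\|P_n(X-\mu)(X-\mu)^\top\|$.

- **(C4)** For a constant $K$, we have $\mathbb ES_n\le K^2$ and $\mathbb E\{v^\top(X-\mu)\}^4\le K^4$ for all unit vectors $v$.

Under Assumption 2, (C4) holds whenever $X$ has independent coordinates, by Hoeffding's lemma and Theorem 4.4.5 of Vershynin (2018).

**Theorem 2.**

*(i) Suppose Assumptions 1(i) and 6, (C1) and (C2) hold, together with Assumption 5 for a factor $\lambda_n<1$ that may depend on $n$. Then*

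$$d_{\rm op}(\hat\theta^{(t)},\theta^*)=O_p\Big(\lambda_n^t+\frac{a_n}{1-\lambda_n}\Big).$$

*If this rate tends to zero, $\hat\theta^{(t)}$ is feature-learning consistent.*

*(ii) Suppose Assumptions 1, 2, 4 and 6 hold, together with either (C3) or (C4). Then $d_{\rm op}(\hat\theta_{\rm DNN},\theta^*)\to0$ in probability, and $\hat\theta_{\rm DNN}$ is feature-learning consistent. Under (C4), also $\|f_{\hat\theta_{\rm DNN}}-f_{\theta^*}\|_{L^2(P_X)}\to0$ in probability.*

When both distances tend to zero, the triangle inequality gives $d_{\rm op}(\hat\theta^{(t)},\hat\theta_{\rm DNN})\to0$ as well.

**Remark.** Part (i) is conditional. We do not claim that its hypotheses can be verified for the IRO algorithm with small noise. In particular, imputed residuals are drawn given $Y$ and need not be independent or centered, so ordinary regression theory does not supply (C1).

## 4 Examples

### 4.1 An Over-Parameterized Network

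**Example 1.** Take $h=1$, $\Psi(z)=z$, $\sigma_1=1/n$, and $d_0=d_1=d_2=p$ with $\sqrt n\prec p\prec n$. Let $X$ be uniform on the cube. Let $\Theta$ consist of the networks with zero biases and $W_1=W_2=S$, where $S\succeq0$ and $\|S\|_F\le1$. Its dimension is $p(p+1)/2\succ n$. Take the true matrix $S_*$ to be a rank-one projection.

Assumptions 1, 2, 6 and (C4) hold. Assumption 4 follows from

$$Q^*(\theta^*)-Q^*(\theta)=\frac{\mathbb E\|(S^2-S_*^2)X\|^2}{2\sigma^2}\ge\frac{\|S^2-S_*^2\|^2}{24\sigma^2}\ge\frac{\|S-S_*\|^4}{24\sigma^2}.$$

For the last step, if $(S-S_*)u=\lambda u$ with $\|u\|=1$, then $|u^\top(S^2-S_*^2)u|=|\lambda|\,u^\top(S+S_*)u\ge\lambda^2$. Thus Theorem 2(ii) applies.

### 4.2 Failure without a Condition on the Inputs

**Example 2.** Let $p\asymp n/\log\log n$ be a power of two. Let $v_1,\dots,v_p$ be the normalized rows of a Hadamard matrix, with all entries of $v_1$ positive. For a uniform index $J$ and an independent fair sign $\chi$, put

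$$X=\tfrac{\sqrt p}{2}(v_1+\chi v_J)\in\{0,1\}^p,\qquad\text{so that }\operatorname{Cov}(X)=I/4.$$

Consider $p$–1–1 ReLU networks with $b_1=0$, $W_2=1$ and $\sigma_1=1/n$. Let $\Theta$ consist of the true parameter $\theta^*$, with $(W_1,b_2)=(v_1^\top,0)$, and the parameters $\theta_j^\pm$ for $j\ge2$, with $(W_1,b_2)=((v_1+v_j)^\top,\pm1/n)$.

All noiseless preactivations are nonnegative, so $f_{\theta_j^\pm}(X)-f_{\theta^*}(X)=v_j^\top X\pm1/n$. Since $\mathbb E(v_j^\top X)^2=1/4$ and $\sigma_1\to0$, the gaps $Q^*(\theta^*)-Q^*(\theta_j^\pm)$ tend uniformly to $1/(8\sigma^2)$. Hence Assumptions 1, 2, 4 and 6 hold for large $n$.

The number of indices $j\ge2$ absent from the sample has mean $(p-1)(1-1/p)^n\to\infty$ and variance at most its mean. So some $j$ is absent with probability tending to one, and then $v_j^\top X$ vanishes on the sample.

Let $R$ be the sum of the residuals at $\theta^*$. Passing to $\theta_j^\pm$ changes the residual sum of squares by $(1\mp2R)/n$. As $R$ contains an independent $N(0,n\sigma^2)$ term, one of these changes is negative with probability tending to one. In that event $\hat\theta_{\rm DNN}\ne\theta^*$, so $\lambda_1(\hat A_1)=2$ while $\lambda_1(A_1^*)=1$.

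Thus (C3) and Lemma A5 of KSL fail in this example, and Assumption 5 cannot simply be deleted from Theorem 1.

## 5 Conclusion

The consistency theorem of KSL has a short proof because small hidden noise rules out uniform contraction of the IRO map. Its statistical message survives for the maximum likelihood estimator: with bounded parameter norm, identifiability and (C4), features are learned consistently even when parameters outnumber observations. A corresponding guarantee for the IRO iterates, under hypotheses known to be satisfiable, is not established here.

# APPENDIX

## A Theoretical Proofs

Sections A.2–A.4 form the complete proof of Theorem 1. The other sections serve only Theorem 2.

### A.1 Useful Facts

The following results are standard (Vershynin, 2018, Chapters 2, 4, 6 and 7).

- **(F1)** If centered Gaussian processes satisfy $\mathbb E(G_s-G_t)^2\le\mathbb E(G'_s-G'_t)^2$ for all $s,t$, then $\mathbb E\sup G\le\mathbb E\sup G'$ (Sudakov–Fernique).
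- **(F2)** With independent standard normal multipliers $\xi_i$, we have $\mathbb E\sup_g(P-P_n)g\le\sqrt{2\pi}\,\mathbb E\sup_gP_n(\xi g)$, where $Pg=\mathbb Eg(X)$.
- **(F3)** Independent centered variables satisfy $\|\sum_iZ_i\|_{\psi_2}^2\le C\sum_i\|Z_i\|_{\psi_2}^2$, where $\|Z\|_{\psi_2}=\inf\{a>0:\mathbb Ee^{Z^2/a^2}\le2\}$.
- **(F4)** There is a set of at most $9^{p+q}$ pairs of unit vectors such that $\|B\|\le2\max|u^\top Bv|$ over this set for every $p\times q$ matrix $B$.

### A.2 Proof of Lemma 1

By the inequality of arithmetic and geometric means, a product of $m$ distinct factors $c\|W_j\|$ is at most $(cr/\sqrt m)^m$. Switching off the noises one layer at a time gives

$$\|F_\theta-f_\theta(X)\|\le\sum_{l=1}^h\|e_l\|\prod_{j=l+1}^{h+1}c\|W_j\|.$$

The first claim follows from Minkowski's inequality, with

$$\omega_n=\max_{l\le h}\big(\sigma_l\sqrt{d_l}\big)\sum_{m\ge1}(cr/\sqrt m)^m\to0.$$

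Next, $Q^*(\theta)=\text{const}-\mathbb E\|F_{\theta^\circ}-f_\theta(X)\|^2/(2\sigma^2)$. Since $Q^*(\theta^*)\ge Q^*(\theta^\circ)$, the variable $\zeta=F_{\theta^\circ}-f_{\theta^*}(X)$ satisfies (2). ∎

### A.3 Proof of Lemma 2

Let $Z=(1,X^\top)^\top$. Let $\gamma$ be the largest eigenvalue of $\mathbb EZZ^\top$, with unit eigenvector $v$, and put $w=(v^\top Z)^2/\gamma$. Since $\mathbb EX_j\ge\mathbb EX_j^2\ge\kappa$, we have $\gamma\ge\|\mathbb EZ\|^2\ge\kappa^2(1+d_0)\ge\kappa^2\|Z\|^2$. Therefore

$$\mathbb Ew=1,\qquad 0\le w\le\kappa^{-2}. \tag{A1}$$

**Step 1: the derivative dominates a conditional variance.** Let $\beta^\top$ be the first row of $\bar W_1^*$, and put $\xi=(Y_{1,1}-\beta^\top Z)/\sigma_1$. Obtain $\theta_s$ from $\theta^*$ by replacing $\beta$ with $\beta+sv$. This direction has $d_{\rm op}$-norm one. Let $m(s)^\top$ be the corresponding row of $M(\theta_s)$. Its normal equation, multiplied by $v^\top$, reads

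$$\gamma\,v^\top m(s)=\mathbb E\big[(v^\top Z)\,\mathbb E_{\theta_s}(Y_{1,1}\mid X,Y)\big].$$

Only the Gaussian factor of $Y_{1,1}$ in the joint density depends on $s$. Hence the conditional law of $\xi$ given $(X,Y)$ under $\theta_s$ is the one under $\theta^*$, tilted by $\exp(s\xi\,v^\top Z/\sigma_1)$. This law has Gaussian tails because the output density is bounded. The expression in brackets is thus differentiable in $s$, with derivative

$$(v^\top Z)^2\operatorname{Var}_{\theta_s}(\xi\mid X,Y)\ge0.$$

Put $\bar\xi(X,Y)=\mathbb E_{\theta^*}(\xi\mid X,Y)$. Fatou's lemma, applied to the nonnegative difference quotients, gives

$$\rho(\theta^*)\ge v^\top m'(0)\ge\mathbb E_{\theta^*}\big[w\,(\xi-\bar\xi)^2\big]. \tag{A2}$$

**Step 2: $\xi$ is almost independent of the data.** Consider three laws of $(X,\xi,Y)$:

- under $\nu_1$, the pair $(X,Y)$ has the law of the data and $\xi$ is imputed at $\theta^*$, as in (A2);
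- under $\nu_2$, the whole triple comes from the StoNet at $\theta^*$;
- under $\nu_3$, the pair $(X,Y)$ comes from the DNN at $\theta^*$, and $\xi\sim N(0,1)$ is independent of it.

The total variation distance between $N(a,\sigma^2I)$ and $N(b,\sigma^2I)$ is at most $\|a-b\|/\sigma$. Conditioning on $X$ and the hidden noises, Lemma 1 gives $\operatorname{TV}(\nu_2,\nu_3)\le\omega_n/\sigma$. By (2), the $(X,Y)$-marginals of $\nu_1$ and $\nu_3$ are also within $\omega_n/\sigma$.

The laws $\nu_1$ and $\nu_2$ share the conditional law of $\xi$ given $(X,Y)$. Their distance therefore equals that of their marginals, which is at most $2\omega_n/\sigma$. Hence $\operatorname{TV}(\nu_1,\nu_3)\le3\omega_n/\sigma$.

**Step 3: conclusion.** Fix $T>0$ and let $N$ be standard normal. A centered interval has the largest normal mass among intervals of its length, so $\mathbb E\min\{(N-a)^2,T\}\ge\mathbb E\min\{N^2,T\}$ for every $a$. By (A1), (A2) and Step 2,

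$$\rho(\theta^*)\ge\mathbb E_{\nu_3}\big[w\min\{(\xi-\bar\xi)^2,T\}\big]-\frac{3T\omega_n}{\kappa^2\sigma}\ge\mathbb E\min\{N^2,T\}-\frac{3T\omega_n}{\kappa^2\sigma}.$$

Let $n\to\infty$ and then $T\to\infty$. ∎

### A.4 Proof of Theorem 1

Under Assumptions 1–6, Lemma 2 gives $1\le\liminf_n\rho(\theta^*)\le\lambda^*<1$. No sequence of models satisfies the hypotheses, so both assertions hold. ∎

### A.5 Proof of Lemma 3

Write $d=d_{\rm op}(\hat\theta,\theta^*)$. Then $\eta:=\|\hat A_l-A_l^*\|\le d(2r+d)$. By the min–max principle, each eigenvalue moves by at most $\eta$.

For the eigenspaces we follow Davis and Kahan (1970). Suppose $\lambda_k(A_l^*)-\lambda_{k+1}(A_l^*)\ge\delta$. Let $\hat V$ contain the top $k$ eigenvectors of $\hat A_l$, and let $V_\perp$ contain all but the top $k$ eigenvectors of $A_l^*$. Denote the corresponding eigenvalue matrices by $\hat\Lambda$ and $\Lambda_\perp$. The distance between the two top-$k$ projections is $\|B\|\le1$, where $B=V_\perp^\top\hat V$. The identity

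$$B\hat\Lambda-\Lambda_\perp B=V_\perp^\top(\hat A_l-A_l^*)\hat V$$

gives $(\delta-\eta)\|B\|\le\eta$, and hence $\|B\|\le2\eta/\delta$.

Finally, $v_kv_k^\top$ is the difference of the top-$k$ and top-$(k-1)$ projections, and unit vectors satisfy $\min_\pm\|\hat v\pm v\|\le\sqrt2\,\|\hat v\hat v^\top-vv^\top\|$. ∎

### A.6 Proof of Theorem 2(i)

This condenses the net argument and recursion of KSL. The recursion is standard in the analysis of EM (Balakrishnan et al., 2017).

Let $\Delta_l$ be the block in (C1). By (F3), $\mathbb E\exp\{(u^\top\Delta_lv)^2/(C_1\tau_l)^2\}\le2$ for unit vectors $u,v$. By (F4) and Jensen's inequality,

$$\mathbb E\|\Delta_l\|^2\le4C_1^2\tau_l^2\log\big(2\cdot9^{d_l+d_{l-1}+1}\big).$$

Summing over the layers gives $\mathbb E\,d_{\rm op}(\hat\theta^{(t)},M(\hat\theta^{(t-1)}))\le C_2a_n$.

Let $E_t$ be the event that the iterates up to time $t$ lie in $U_0$, and put $x_t=\mathbb E[d_{\rm op}(\hat\theta^{(t)},\theta^*)\mathbf 1_{E_t}]$. The mean value inequality on $U_0$ yields $x_t\le\lambda_nx_{t-1}+C_2a_n$. Therefore $x_t\le2r\lambda_n^t+C_2a_n/(1-\lambda_n)$. Apply Markov's inequality, (C2) and Lemma 3. ∎

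### A.7 Proof of Theorem 2(ii)

Write $\hat\theta=\hat\theta_{\rm DNN}$. By Assumption 4 and Lemma 3, it suffices to show that $Q^*(\theta^*)-Q^*(\hat\theta)=o_p(1)$. This difference is at most $2\sup_\Theta|Q_n-Q^*|$, which settles the case (C3).

Now assume (C4), and put $D=f_{\hat\theta}-f_{\theta^*}$. By (2), the difference is at most $(P\|D\|^2+\omega_n^2)/\sigma^2$. It remains to prove $P\|D\|^2=o_p(1)$. Write $\|g\|_n^2=P_n\|g\|^2$.

**Step 1: a sequence of small classes.** Let $\mathcal L$ be the set of 1-Lipschitz functions $\phi:\mathbb R\to\mathbb R$ with $\phi(0)=0$. Define

$$\mathcal G_0=\{x\mapsto v^\top(x-\mu):\|v\|\le1\},\qquad \mathcal G_{k+1}=\overline{\operatorname{conv}}\{\phi\circ g:\phi\in\mathcal L,\ g\in\mathcal G_k\},$$

with closure in the uniform norm on the cube. These classes are convex, symmetric and increasing. Since $|\phi(z)|\le|z|$, all their members satisfy $Pg^4\le K^4$ and $\|g\|_n^2\le S_n$. Thus $\gamma_k:=\mathbb E\sup_{\mathcal G_k}P_n(\xi g)\le K$, with $\xi$ as in (F2).

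We claim that $\gamma_k\to0$ for each fixed $k$. First, $\gamma_0\le\sqrt{d_0/n}\to0$. Given $\eta>0$, Arzelà–Ascoli provides $\phi_1,\dots,\phi_{N_\eta}\in\mathcal L$ forming a uniform $\eta$-net of $\mathcal L$ on $|z|\le4/\eta^2$. Outside this interval, $2|z|\le\eta|z|^{3/2}$. So each $\phi\in\mathcal L$ has an index $j$ with $|\phi(z)-\phi_j(z)|\le\eta(1+|z|^{3/2})$ for all $z$.

Convex hulls do not change the supremum of a linear functional. Applying (F1) to each $\phi_j$, and using $|\xi||z|^{3/2}\le\xi^4+z^2$, we obtain

$$\gamma_{k+1}\le N_\eta\gamma_k+\eta(4+K^2).$$

The claim follows by induction, on letting $n\to\infty$ and then $\eta\to0$.

**Step 2: networks belong to these classes.** Let $y_{lj}(x)$ be a preactivation of the DNN, and let $w_{lj}$ be row $j$ of $W_l$. We claim that

$$\Psi(y_{lj}(\cdot))-\Psi(y_{lj}(\mu))\in c^l\|w_{lj}\|\Big(\prod_{i<l}\|W_i\|_F\Big)\mathcal G_l.$$

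Indeed, if $y-y(\mu)=ag$ with $a>0$, then $\Psi(y)-\Psi(y(\mu))=ca\,\phi\circ g$ for some $\phi\in\mathcal L$. This proves the claim for $l=1$. Together with $\sum_i|(W_{l+1})_{ji}|\,\|w_{li}\|\le\|w_{l+1,j}\|\,\|W_l\|_F$, it also gives the inductive step.

Applying Cauchy–Schwarz to the columns of $W_{h+1}$, for both $\hat\theta$ and $\theta^*$, now gives

$$D=b+\sum_ju_jg_j,\qquad g_j\in\mathcal G_h,\qquad\sum_j\|u_j\|\le B_h:=2c^h\Big(\frac{r^2}{h+1}\Big)^{(h+1)/2}, \tag{A3}$$

where $b=D(\mu)$. The sequence $B_h$ is bounded and tends to zero as $h\to\infty$. By Step 1, $B_h\gamma_{h+1}\to0$ however the depth varies with $n$.

**Step 3: the error on the sample.** Put $T_n=\sup P_n\{(u^\top\varepsilon)g\}$, over $\|u\|\le1$ and $g\in\mathcal G_h$. We argue as in Chevet's inequality. Since

$$\|ug-u'g'\|_n^2\le2\|g-g'\|_n^2+2S_n\|u-u'\|^2,$$

(F1), applied conditionally on the inputs, gives $\mathbb ET_n\le\sqrt2\,(\gamma_h+K\sqrt{d_{h+1}/n})$. Hence $B_hT_n=o_p(1)$.

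Because $\hat\theta$ minimizes the residual sum of squares, (2) and (A3) imply

$$\|D\|_n^2\le2\|\zeta\|_n\|D\|_n+2\sigma\|P_n\varepsilon\|\,\|b\|+2\sigma B_hT_n.$$

Here $\|\zeta\|_n$ and $\|P_n\varepsilon\|$ are $o_p(1)$, and $\|b\|\le\|D\|_n+B_h\sqrt{S_n}$. Thus $\|D\|_n^2\le o_p(1)(1+\|D\|_n)$. It follows that $\|D\|_n=o_p(1)$ and $\|b\|=O_p(1)$.

**Step 4: the error in the population.** For a standard normal vector $G$, we have $\|y\|=\sqrt{\pi/2}\,\mathbb E|G^\top y|$. For each value of $G$, (A3) shows that

$$|G^\top D(\cdot)|-|G^\top b|\in\Big(\sum_j|G^\top u_j|\Big)\mathcal G_{h+1}.$$

Averaging over $G$ gives $\|D(\cdot)\|-\|b\|\in B_h\mathcal G_{h+1}$. By (F2),

$$P\|D\|\le\|D\|_n+O_p(B_h\gamma_{h+1})=o_p(1).$$

Also $(P\|D\|^4)^{1/4}\le\|b\|+B_hK=O_p(1)$. Hölder's inequality finishes the proof:

$$P\|D\|^2\le(P\|D\|)^{2/3}(P\|D\|^4)^{1/3}=o_p(1).\qquad∎$$
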